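\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\y}{\mathbf{y}}

\title{\scshape The exact rate of de-Poissonization for $U$-statistics of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Poissonization of a $U$-statistic of order $m$ in $n$ i.i.d.\ observations is a Poisson $U$-statistic of order at most $m$, based on a sample of Poisson size with mean $n$, which equals the original statistic when that size is $n$. For sums, the worst-case Kolmogorov distance to the best Poissonization is known to be of order $n^{-1/3}$. We prove that for every $m\geq 1803$ its exact order is $n^{-1/4}$. The lower bound uses a law and a kernel depending on $n$, built from a locally testable code. The upper bound holds for every order, every law and every measurable kernel, with no moment assumption.
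\end{abstract}

\section{Introduction and Overview}

\subsection{Motivations}

The aim of this paper is to determine how much is lost, in Kolmogorov distance, when a $U$-statistic of $n$ i.i.d.\ observations is replaced by a $U$-statistic of a Poisson measure. The replacement goes back to Dynkin and Mandelbaum \cite{DM}. It gives access to chaos expansions and Malliavin--Stein bounds; see for instance \cite{PSTU,RS,Sch}.

In their work on needlet statistics on the sphere, Bourguin, Durastanti, Marinucci and Peccati \cite{BDMP} made the replacement quantitative. For centred and normalized kernels of any order, a Poisson sample size changes the statistic by $O(n^{-1/4})$ in $L^2$. This adds a term $n^{-1/4}$ to their bounds for smooth test functions, but it does not control distribution functions. For example, take the kernel $\mathbf 1_A-\mu(A)$ of order one, with $\mu(A)=n^{-2}$: the Kolmogorov distance between the two statistics tends to $1/2$. Two questions arise. Does every $U$-statistic have some Poisson version which is close to it in Kolmogorov distance? Is $n^{-1/4}$ a real cost, or a defect of one particular coupling?

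For sums the answers are classical. Kolmogorov \cite{Kol} showed that every $n$-fold convolution power is within $Cn^{-1/5}$ of an infinitely divisible law. Le Cam \cite{LC} obtained $Cn^{-1/3}$ by Poissonizing suitably centred summands, and Ibragimov and Presman \cite{IP} proved that no choice of centring improves this order. Arbitrary infinitely divisible laws achieve $n^{-2/3}$, by a theorem of Arak \cite{Arak}. Related bounds are available for vector sums on polyhedra \cite{GZ}, and for quadratic forms under moment and dimension conditions \cite{BGZ}.

Thus for sums the exponent $1/4$ can be improved. We shall show that the first question has a positive answer in every order, and that in all sufficiently high orders the exponent $1/4$ is the true one.

\subsection{$U$-statistics and their Poissonizations}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$ on a measurable space $E$, and let $N$ be an independent Poisson variable with mean $n\geq m$. We write $[n]=\{1,\ldots,n\}$ and $X_I=(X_i)_{i\in I}$. The $U$-statistic of order $m$ with measurable symmetric kernel $h\colon E^m\to\R$ is
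\[
U_n=\sum_{I\subset[n],\,|I|=m}h(X_I).
\]

\begin{definition}
A \emph{Poisson $U$-statistic of order at most $m$} is a random variable
\[
T=f_0+\sum_{r=1}^m\ \sum_{I\subset[N],\,|I|=r}f_r(X_I),
\]
where $f_0\in\R$ and the $f_r$ are measurable and symmetric. It is a \emph{Poissonization} of $U_n$ if $T=U_n$ almost surely on $\{N=n\}$.
\end{definition}

The kernels $f_r$ may depend on $n$, $\mu$ and $h$ in any way. With $d_K(U,T)=\sup_t|\P(U\leq t)-\P(T\leq t)|$, we set
\[
\psi_m(n)=\sup_{E,\mu,h}\ \inf\{d_K(U_n,T)\colon T\text{ is a Poissonization of }U_n\}.
\]
For $m=1$ the Poissonizations are the variables $na+\sum_{i\leq N}(h(X_i)-a)$ with $a\in\R$. The theorem of \cite{IP} therefore reads $cn^{-1/3}\leq\psi_1(n)\leq 8n^{-1/3}$.

\subsection{Statement of the main results}

\subsubsection{A lower bound for all Poissonizations}

Our first result shows that the classical rate fails in high order.

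\begin{theorem}\label{t:lower}
For every $m\geq1803$ there are $c_m>0$ and $n_m$ with the following property. For each $n\geq n_m$ there exist a finite probability space $(E,\mu)$ and a kernel of order $m$ such that every Poissonization $T$ of $U_n$ satisfies
\[
d_K(U_n,T)\geq c_m\,n^{-1/4}.
\]
\end{theorem}

\subsubsection{A matching upper bound}

Let $K=\max(m,\lceil\sqrt n\,\rceil)$. Given a \emph{pilot} $z\in E^K$, define
\begin{equation}\label{e:T}
T^z=\sum_{b=0}^m\binom{n-N}{b}\binom Kb^{-1}\sum_{J\subset[K],\,|J|=b}\ \sum_{I\subset[N],\,|I|=m-b}h(X_I,z_J),
\end{equation}
where $\binom xb=x(x-1)\cdots(x-b+1)/b!$ for real $x$. Multiplication by $N$ raises the order of a Poisson $U$-statistic by at most one, so $T^z$ is a Poissonization of $U_n$.

\begin{theorem}\label{t:upper}
For every $m\geq1$ there is $C_m$ such that, for all $n\geq m$, all $\mu$ and $h$, and an independent pilot $Z$ with law $\mu^{\otimes K}$,
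\[
\E\,\sup_{t\in\R}\P\big(\mathbf 1_{\{U_n\leq t\}}\neq\mathbf 1_{\{T^Z\leq t\}}\bigm| Z\big)\leq C_m\,n^{-1/4}.
\]
\end{theorem}

Some value of $Z$ does at least as well as the average, so the two theorems give the exact order.

\begin{corollary}
For $m\geq1803$ and $n\geq n_m$, we have $c_mn^{-1/4}\leq\psi_m(n)\leq C_mn^{-1/4}$.
\end{corollary}

Summing the bound of Theorem \ref{t:upper} over several kernels gives a joint version.

\begin{corollary}\label{c:joint}
For any $d$ kernels of order $m$ there is a single pilot $z$ such that
\[
\sup_{t\in\R^d}\big|\P(U_{n,i}\leq t_i\text{ for all }i\leq d)-\P(T^z_i\leq t_i\text{ for all }i\leq d)\big|\leq C_m\,d\,n^{-1/4}.
\]
\end{corollary}

\begin{remark}
Corollary \ref{c:joint} with $m=2$ covers the needlet variance estimators and Sobolev statistics of \cite{BDMP}. It places no restriction on the dimension of the sphere, the frequencies or the density, and it does not require a Gaussian limit.
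\end{remark}

\begin{remark}
The number $1803$ comes from wasteful estimates, and we do not determine the order of $\psi_m(n)$ for $2\leq m<1803$. Theorem \ref{t:lower} is the analogue of the lower bound of \cite{IP}. It makes no claim about Poisson $U$-statistics of order larger than $m$, or about those which differ from $U_n$ on $\{N=n\}$, as in Arak's theorem.
\end{remark}

\begin{remark}
The proof of Theorem \ref{t:lower} has two parts. A rule which Poissonizes quadratic statistics \emph{linearly} in the kernel cannot treat lattice statistics, squares and Pearson's statistic all with error $o(n^{-1/4})$. We then pack these statistics into one kernel whose accurate Poissonizations must all act linearly on them. The packing adapts the sum-check and low-degree tests of \cite{LFKN,BFL}, and the analysis of tensor codes in \cite{BS,Vid}.

Both theorems use the recent solution of the Gotsman--Linial conjecture \cite{OAI}. For Theorem \ref{t:upper} we extend it to relative increments, and then to weighted ones. Estimates for relative increments with logarithmic losses appear in \cite{Kane,KKL}; see \cite{Gre} for related bounds on rational functions.
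\end{remark}

\subsection{Plan of the paper}

Theorems \ref{t:lower} and \ref{t:upper} are proved in Sections \ref{s:lower} and \ref{s:upper}. Section \ref{s:aux} contains background on polynomials, some functional inequalities on the discrete cube, and the lemmas specific to each theorem. Unless stated otherwise, the positive constants $c,C$ depend only on the order or degree involved.

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

\subsection{Construction of the statistic}

Let $n$ be large, and put $k=m-2$, $n'=n-k-1$ and $\sigma=\lceil\sqrt n\,\rceil$. Let $R\in(n'/2,n']$ and $D\in(\delta\sqrt n/2,\delta\sqrt n\,]$ be powers of two. Here $\delta\in(0,1)$ is an absolute constant, fixed at the end. We use a variable $a_0$ and variables $x=(x_c)$ indexed by the field $\mathbb F_R$, and write
\[
|x|=\sum_cx_c,\qquad x(A)=\sum_{c\in A}x_c,\qquad S(f)=\sum_cf(c)\Big(x_c-\frac{|x|}R\Big).
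\]
Consider three families of quadratic forms in $(a_0,x)$.
\begin{itemize}
\item[(F1)] $G_A=a_0S(D\mathbf 1_A)=a_0(Dx(A)-|x|)$. Here $A=uA_0+w$, where $A_0$ is a fixed set of size $R/D$, and $u\neq0$ and $w$ range over $\mathbb F_R$.
\item[(F2)] $H_f=(S(f)-\sigma a_0)^2$. Here $f(c)=(-1)^{\operatorname{tr}p(c)}$, and $p$ ranges over the $R^8$ polynomials of degree at most $7$ over $\mathbb F_R$. The signs $f(c)$ are uniform and $8$-wise independent.
\item[(F3)] The single form $\bar H=\sum_c(x_c-|x|/R)^2+\sigma^2a_0^2$, which is the average of the $H_f$.
\end{itemize}

Let $b=\lceil n^{1/100}\rceil$ and $s=900$. Make a list $(F_q)_{q\in[b]^s}$ in which each member of a family of size $r$ appears $\lfloor b^s/3r\rfloor$ times; the remaining entries are $0$. We regard each $F_q$ as a vector of $\Z^{b^s}$ by listing its coefficients multiplied by $R^2$ and padding with zeros. Conversely, a vector of $\Z^{b^s}$ defines a form when the padding is ignored.

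Since $k\geq2s+1$, Lemma \ref{l:code} applies to this list. It provides probability spaces $(\mathcal Y_i,\pi_i)$ for $i\leq k$, forms $\Phi_\y$ for $\y\in\prod_i\mathcal Y_i$, and points $\y(q)$ with $\Phi_{\y(q)}=F_q$.

Let $E$ be the disjoint union of $\mathbb F_R$, one extra point, and $\mathcal Y_1,\ldots,\mathcal Y_k$. We give mass $n'/(nR)$ to each $c\in\mathbb F_R$, mass $1/n$ to the extra point, and mass $\pi_i(y)/n$ to $y\in\mathcal Y_i$. The numbers of observations at these points are denoted by $x_c$, $a_0$ and $a_y$. Write $a=(a_0,(a_y))$, let $|a|$ be the sum of its entries, and put $a^\y=a_{y_1}\cdots a_{y_k}$. Define
\[
W(a)=3\sum_{i=1}^k\Big(\sum_{y\in\mathcal Y_i}a_y-1\Big)^2+3a_0(a_0-1)+\sum_\y a^\y\big(\tau_0(\y)(1-a_0)^2+\tau_1(\y)a_0\big).
\]
Here $(\tau_0,\tau_1)$ equals $(3,1)$, $(0,0)$ or $(3,2)$ at $\y(q)$ when the index $q$ belongs to (F1), (F2) or (F3) respectively, and equals $(3,3)$ at all other points. If the sample meets each $\mathcal Y_i$ exactly once, at $y_i$, and $a_0\in\{0,1\}$, then $W=\tau_{a_0}(\y)$. In every other case $W$ is an integer which is at least $3$.

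Our statistic is $U=P(a,x)$, where
\[
P(a,x)=L\,W(a)+\sum_\y a^\y\,\Phi_\y(a_0,x).
\]
This is a polynomial of degree at most $m$ in the counts, so on samples of size $n$ it is a $U$-statistic of order $m$. We take $L\geq n^{m+2}$ so large that $|U-LW|\leq L/4$ on all such samples. Since $U$ is a square when $W=0$, we have $U\geq0$.

Let $T$ be a Poissonization of $U$, and put $\varepsilon=d_K(U,T)$. We may assume $\varepsilon\leq n^{-1/4}$. In the Poissonized sample the counts are independent, and the $x_c$ have mean $n'/R\in[1,2)$. The difference $T-P$ is a polynomial of degree at most $m\leq n$ in the counts, and it vanishes at all nonnegative integer points with $N=n$. Hence it vanishes on that hyperplane, and
\begin{equation}\label{e:Gamma}
T=P(a,x)+j\,\Gamma(a,x),\qquad j=N-n,\qquad\deg\Gamma\leq k+1.
\end{equation}

\subsection{The correction $\Gamma$ is almost linear in the form}

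The laws of $a$ in the two samples differ by $O(1/n)$ in total variation. By Lemma \ref{l:create}, for $|a|\leq\sqrt n$, $v\in\R$ and $\theta\geq0$,
\begin{equation}\label{e:create}
\P(|T-v|\leq\theta\mid a)\leq\P(|U-v|\leq n^m\theta\mid a)+Cn^{-1/5}.
\end{equation}

Call $a$ \emph{null} if $|a|\leq k+3$ and $\sum_\y a^\y\Phi_\y(a_0,\cdot)$ is the zero polynomial. Call it \emph{faulty} if it is null and $\Gamma(a,\cdot)$ is not the zero polynomial. For faulty $a$ and $v=LW(a)$ we have $\P(U=v\mid a)=1$, whereas $\P(T=v\mid a)\leq1-c$ by Lemma \ref{l:hyp}. Use \eqref{e:create} with $\theta=0$ for the other values of $a$. This gives, for each $v$,
\[
\P(U=v)-2\varepsilon\leq\P(T=v)\leq\P(U=v)+Cn^{-1/5}-c\,\P(a\text{ is faulty},\ LW(a)=v).
\]
Since $W$ takes boundedly many values on null vectors,
\begin{equation}\label{e:faulty}
\P(a\text{ is faulty})\leq Cn^{-1/5}.
\end{equation}

For a set $B\subset\bigcup_i\mathcal Y_i$, let $\Gamma[B]$ be the polynomial in $(a_0,x)$ obtained by putting $a_y=\mathbf 1_B(y)$. Write $y_J=\{y_i\colon i\in J\}$. The $k$-fold difference
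\[
\sum_{J\subset[k]}(-1)^{k-|J|}\Gamma[y_J]
\]
has degree at most one. Let $\gamma(\y)$ be its linear part.

Fix $i$ and the labels $y_l$ for $l\neq i$. Let $B\subset\mathcal Y_i$ have at most three elements and satisfy $\sum_{y_i\in B}\Phi_\y=0$. For $J\subset[k]\setminus\{i\}$ and $a_0\in\{0,1\}$, the count vectors of $y_J$ and of $y_J\cup B$ are null. Suppose that none of them is faulty. The $(k-1)$-fold difference of $\Gamma$ in the directions $y_l$, $l\neq i$, has degree at most two. Hence the linear part in $(a_0,x)$ of its increment along $B$ is additive in $B$. This increment vanishes, so $\sum_{y_i\in B}\gamma(\y)=0$.

The count vector of $y_J\cup B$, with $a_0\in\{0,1\}$, has probability at least $cb^{-12}\prod_{l\in J}\pi_l(y_l)$. By \eqref{e:faulty}, the lines which are not sound for $\gamma$, in the sense of Lemma \ref{l:code}, therefore have measure at most $Cb^{12}n^{-1/5}=o(1)$ in each direction. That lemma gives a linear map $\Lambda$ with $\gamma(\y(q))=\Lambda F_q$ for all but a fraction $o(1)$ of the indices $q$.

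Call $q$ \emph{regular} if this equality holds and no count vector $y_J$, with $\y=\y(q)$, $J\subset[k]$ and $a_0\in\{0,1\}$, is faulty. By \eqref{e:faulty}, all but a fraction $o(1)$ of the indices are regular. For regular $q$, the terms with $J\neq[k]$ in the $k$-fold difference vanish when $a_0\in\{0,1\}$.

Let $\Omega(q,a_0)$ be the event that $(a_y)$ is the count vector of $\y(q)$ and the extra point occurs $a_0\in\{0,1\}$ times. These events are disjoint and have a common probability, which is at least $cb^{-s}$. On them $j=|x|-n'-1+a_0$. We have shown that, for regular $q$,
\begin{equation}\label{e:linear}
T=LW+F_q+j\big(g_q+\beta(F_q)\,j+\lambda(F_q)\,a_0+S(\phi_q)\big)\qquad\text{on }\Omega(q,a_0).
\end{equation}
Here $g_q\in\R$ and $\phi_q\colon\mathbb F_R\to\R$ do not depend on $a_0$, and $\beta,\lambda$ are \emph{linear} functionals on quadratic forms which do not depend on $q$.

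\subsection{Three incompatible requirements}

\emph{Lattice statistics.} Let $l=\lfloor n'/D\rfloor$ and $I=L-n'+Dl+(0,D)$. The statistic $U$ can lie in $I$ only if $W=1$, and then $U\in L-n'+D\Z$. Hence $\P(U\in I)=0$ and $\P(T\in I)\leq2\varepsilon$.

Let $q$ be regular with $F_q=G_A$. The count vector of $\Omega(q,0)$ is null and not faulty, so $g_q$, $\beta(G_A)$ and $S(\phi_q)$ vanish. Thus, on $\Omega(q,1)$,
\[
T=L-n'+Dx(A)+(\lambda(G_A)-1)j.
\]
If $|\lambda(G_A)|<1/2$, then $T\in I$ whenever $x(A)=l$ and $-D/2\leq j\leq-1$. By Stirling's formula, this event has conditional probability at least $c(\delta)n^{-1/4}$. The theorem follows if $|\lambda(G_A)|<1/2$ for at least half of the sets $A$, so we assume the contrary.

Write $\lambda(a_0S(f))=\langle\nu,f\rangle$. Since $S(1)=0$, we have $\sum_c\nu_c=0$. The affine group is $2$-transitive, so the average of $\langle\nu,\mathbf 1_A\rangle^2$ over $A$ is at most $|\nu|^2/D$. As $\lambda(G_A)=D\langle\nu,\mathbf 1_A\rangle$, we obtain
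\begin{equation}\label{e:nu}
|\nu|^2\geq\frac1{8D}.
\end{equation}

\emph{Pearson's statistic.} Put $v=2L+n+\sigma^2$. Given $W=2$, the variable $U-v$ has mean $O(1)$ and variance at most $2n'^2/R\leq4n$. For fixed $t$, \eqref{e:create} gives $\P(|T-v|\leq t\sqrt n,\ W\neq2)=o(1)$. By Chebyshev's inequality and $\varepsilon=o(1)$, some regular $q$ in (F3) therefore satisfies
\[
\P\big(|T-v|\leq t\sqrt n\bigm|\Omega(q,1)\big)\geq1-6/t^2.
\]
On this event $T-v$ is a polynomial of degree at most two in $x$. If $t$ is a large absolute constant, Lemma \ref{l:hyp} bounds its conditional $L^2$ norm by $2t\sqrt n$. By \eqref{e:linear}, its conditional mean is $n'\beta(\bar H)+O(1)$. Hence, with an absolute constant $C_1$,
\begin{equation}\label{e:beta}
\beta(\bar H)\leq C_1/\sqrt n.
\end{equation}

\emph{Squares.} Let $f$ be uniform in (F2), and put $\beta_f=\beta(H_f)$ and $\nu_f=-\lambda(H_f)/(2\sigma)$. Both are polynomials of degree at most two in the signs $f(c)$. Their first four moments are therefore the same as for independent signs. The part of degree one of $\nu_f$ is $\langle\nu,f\rangle$, so $\E\nu_f^2\geq|\nu|^2$. Put $\kappa=1/(8\sqrt D)$. By \eqref{e:nu} and Lemma \ref{l:hyp},
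\[
\P(|\nu_f|\geq2\kappa)\geq c_1
\]
for an absolute $c_1>0$. By \eqref{e:beta}, $\E\beta_f=\beta(\bar H)\leq64C_1\delta\kappa^2$. We fix $\delta$ so that $\E\beta_f\leq c_1\kappa^2/8$.

If $\P(\beta_f>\kappa^2/2)\leq c_1/2$, then a fraction at least $c_1/2$ of the functions $f$ satisfy $|\nu_f|\geq2\kappa$ and $\beta_f\leq\kappa^2/2$.

Otherwise $\E\beta_f^+\geq c_1\kappa^2/4$, so that $\E\beta_f^-\geq\frac12\E\beta_f^+$. Then $\E\beta_f^-$ is at least $c_1\kappa^2/8$, and also at least $\frac13\E|\beta_f|\geq c\|\beta_f\|_2$. By the Paley--Zygmund inequality, a fraction at least $c$ of the functions $f$ satisfy $\beta_f\leq-c_1\kappa^2/16$.

Discard the irregular indices, and the fraction $O(1/R)$ of functions $f$ whose average exceeds $1/2$ in absolute value. Apply Lemma \ref{l:neg} to those which remain, with $\kappa$ in the first case and $\kappa\sqrt{c_1/32}$ in the second. For at least $cb^s$ indices $q$ we obtain a value $a_0$ with $\P(T<0\mid\Omega(q,a_0))\geq c\kappa$. Since $U\geq0$,
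\[
\varepsilon\geq\P(T<0)\geq c\kappa\geq cn^{-1/4},
\]
and Theorem \ref{t:lower} is proved.

\section{Proof of Theorem \ref{t:upper}}\label{s:upper}

Put $\omega(a,b)=a^2/(a^2+b^2)$, with $\omega(0,0)=0$. Fix an integer $j\geq-n$, and let $k=\max(K,|j|)$ and $\Lambda=(k/K)^{2m}$. We shall prove that, for every measurable function $\tau$,
\begin{equation}\label{e:goal}
\E\big[\omega(T^Z-U_n,\,U_n-\tau(Z))\bigm|N=n+j\big]\leq C\Lambda\sqrt{k/n}.
\end{equation}
This implies the theorem. Indeed, if the two indicators differ at $t$, then $\omega(T^Z-U_n,U_n-t)\geq1/2$. The probability that they differ is right-continuous in $t$. Its supremum is therefore an increasing limit of maxima over finite sets, each attained at some $\tau(Z)$. It remains to average over $j=N-n$, using $\E(k/K)^{2m+1/2}\leq C$.

We may assume that $M=\lfloor n/k\rfloor\geq8$. Condition on $n-Mk$ observations, and take independent blocks $\xi_1,\ldots,\xi_M$ of $3k$ i.i.d.\ points each. Let $U$ be the $U$-statistic of the conditioned observations and the first $k$ points of every block. Let $T_i$ be given by \eqref{e:T} when block $i$ contributes its first $k+j$ points instead, and its last $K$ points form the pilot.

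Put $q_i=T_i-U$ and $Q_J=(\sum_{i\in J}q_i^2)^{1/2}$. The functions $U$ and $q_i$ have degree at most $m$ in the blocks, in the sense of Section \ref{ss:back}. A permutation of the blocks preserves $U$ and permutes the $q_i$. Regarding $\tau$ as a function of a block, we must bound $\E\,\omega(q_1,U-\tau(\xi_1))$.

A superscript $J$ means that the blocks in $J$ are resampled, and $\E_J$ integrates over those blocks and their copies. Lemma \ref{l:slice} gives, for $1\notin J$,
\begin{equation}\label{e:dom}
\E_J\,\omega(Q_J,U-\tau(\xi_1))\leq C\Lambda\,\E_J\,\omega(U^J-U,U-\tau(\xi_1)).
\end{equation}
Let $r$ be the largest integer with $2^{r+2}\leq M$. Choose disjoint sets $J_0,\ldots,J_r\subset\{2,\ldots,M\}$ with $|J_l|=2^l$, and put
\[
\alpha_l=\omega(Q_{J_l},U-\tau(\xi_1)),\qquad w_l=\omega(q_1,Q_{J_l}).
\]
Considering the first $l$, if any, for which $|q_1|\leq Q_{J_l}$, we find
\begin{equation}\label{e:split}
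\omega(q_1,U-\tau(\xi_1))\leq\alpha_0+2\sum_{l<r}w_l\,\alpha_{l+1}+2w_r.
\end{equation}
By symmetry, $\E w_r\leq2^{-r}\leq8/M$. By \eqref{e:dom}, Proposition \ref{p:rel} and Lemma \ref{l:transfer}, applied given $\xi_1$, we have $\E\alpha_0\leq C\Lambda M^{-1/2}$.

Now fix $l<r$, and put $J^*=J_l\cup\{1\}$, $t=|J^*|$ and $G=J_{l+1}$. Outside $J^*$, form $M'\geq M/2^{l+3}$ disjoint groups of $|G|$ blocks, one of which is $G$. We apply Lemma \ref{l:transfer} to these groups, given all other blocks. The variable $w_l$ is the square of one coordinate of the normalized vector $\hat v$, where $v=(q_i)_{i\in J^*}$. By symmetry in $J^*$ and in the groups, \eqref{e:vector} gives
\[
\E|w_l-\E_Gw_l|\leq\E|w_l-w_l^G|\leq\frac2t\,\E|\hat v-\hat v^G|\leq\frac C{t\sqrt{M'}}.
\]
In the same way, Proposition \ref{p:weight} with $p_i=U-\tau(\xi_i)$, $i\in J^*$, gives
\[
\E\big[w_l\,\omega(U^G-U,U-\tau(\xi_1))\big]\leq\frac C{t^{2/3}\sqrt{M'}}.
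\]
In $\E[w_l\alpha_{l+1}]$, replace $w_l$ by $\E_Gw_l$, apply \eqref{e:dom}, and restore $w_l$. The last two displays yield
\[
\E[w_l\alpha_{l+1}]\leq C\Lambda\,t^{-2/3}M'^{-1/2}\leq C\Lambda\,2^{-l/6}M^{-1/2}.
\]
This is summable in $l$, so \eqref{e:split} gives \eqref{e:goal}. Theorem \ref{t:upper} is proved.

\section{Auxiliary results}\label{s:aux}

\subsection{Background on polynomials of low degree}\label{ss:back}

The first lemma is the usual form of Bonami's inequality.

\begin{lemma}\label{l:hyp}
Let $p$ be a polynomial of degree at most $d$ in independent uniform signs, or in independent Poisson variables with means in $[1,2]$. Then $\|p\|_4\leq C\|p\|_2$. Consequently $\|p\|_2\leq C\|p\|_1$ and $\P(p^2\geq\frac12\E p^2)\geq c$.
\end{lemma}

\begin{proof}
Write $p=p_0+r$ with $r=\sum_{l=1}^d\phi_l(x_1)p_l$. Here the $\phi_l$ are the orthonormal polynomials of the first variable, and $p_l$ has degree at most $d-l$ in the others. Then
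\[
\E p^4\leq\E p_0^4+8\E p_0^2r^2+3\E r^4\leq(\|p_0\|_4^2+4\|r\|_4^2)^2,
\]
and $\|r\|_4^2\leq C\sum_{l\geq1}\|p_l\|_4^2$. Induction on the number of variables gives $\|p\|_4^2\leq(4C)^{\deg p}\|p\|_2^2$. The consequences follow from the H\"older and Paley--Zygmund inequalities.
\end{proof}

On the uniform cube $\{-1,1\}^M$, let $x^i$ be $x$ with coordinate $i$ flipped, and put $\Delta_ip(x)=p(x^i)-p(x)$. The next result and the idea of its proof are due to \cite{OAI}. We include the argument for completeness.

\begin{proposition}[\cite{OAI}]\label{p:GL}
If $p$ has degree at most $d$, then $I:=\sum_i\P(\Delta_i\mathbf 1_{\{p>0\}}\neq0)\leq8d\sqrt M$.
\end{proposition}

\begin{proof}
We may assume that $d\leq\sqrt M$ and that $p$ has no zeros. Let $V_k=\{\sqrt{|p|}\,g\colon\deg g\leq k\}$, and let $E_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom Mk$. Put $A=\sum_k(k-M/2)E_k$, and use the norm $\|A\|^2=2^{-M}\sum_{x,y}A_{xy}^2=M/4$. Let $a_r$ be the contribution to this sum of the pairs at Hamming distance $r$.

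The multiplication $Z_i$ by $x_i$ is self-adjoint and maps $V_k$ into $V_{k+1}$, so it is block tridiagonal. Hence $2\mathrm i[A,Z_i]=uZ_iu^*-u^*Z_iu$ with $u=e^{\mathrm i\pi A/2}$, and $[A,Z_i]$ has operator norm at most one. Its entries are $A_{xy}(y_i-x_i)$. Thus $|A_{xy}|\leq1/2$ for $x\neq y$, and $\sum_rra_r\leq M/4=\sum_ra_r$. It follows that $M/4\leq a_1+2a_0$.

Let $H$ be multiplication by $x_1\cdots x_M\operatorname{sgn}p$. The edges along which $H$ changes sign contribute at most $(M-I)/4$ to $a_1$. The rest of $a_1$, together with $a_0$, is at most $\|AH+HA\|^2/4$. Therefore $I\leq2\|AH+HA\|^2$.

The numbers $\|E_kHE_l\|^2$ form the joint law of two binomial$(M,1/2)$ variables $B,B'$. They vanish for $k+l<M-d$, because parity is orthogonal to all polynomials of degree less than $M$. Thus $Y=B-M/2+d\geq Y'=M/2-B'$, and $Y$ has the law of $Y'+d$. Consequently
\[
\|AH+HA\|^2=\E(Y-Y')^2-d^2\leq2\,\E\big(Y|Y|-Y'|Y'|\big)-d^2\leq2d\sqrt M+d^2.\qedhere
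\]
\end{proof}

For a vector $v$, put $\hat v=v/|v|$, with $\hat0=0$. A uniformly random open half-space through the origin contains exactly one of $v,v'$ with probability at least $|\hat v-\hat v'|/\pi$. Hence every vector-valued polynomial $v$ of degree at most $d$ satisfies
\begin{equation}\label{e:vector}
\sum_i\E|\Delta_i\hat v|\leq8\pi d\sqrt M.
\end{equation}

A function of independent variables $\xi_1,\ldots,\xi_M$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ variables each. The following reduction is familiar from the study of noise sensitivity; see \cite{BOW}.

\begin{lemma}\label{l:transfer}
Let $F$ be a scalar or vector function of degree at most $d$. Let $\xi^{+1},\xi^{-1}$ be independent copies of $\xi$, and put $p(x)=F(\xi_1^{x_1},\ldots,\xi_M^{x_M})$. Given the copies, $p$ is a polynomial of degree at most $d$. For uniform $x$, the pair $(p(x),p(x^i))$ has the law of $(F,F^{\{i\}})$, where $F^{\{i\}}$ is obtained by resampling $\xi_i$.
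\end{lemma}

\begin{proof}
A function of $d$ signs has degree at most $d$. The statement on laws holds for each fixed $x$.
\end{proof}

\subsection{Functional inequalities on the discrete cube}

\begin{lemma}\label{l:comp}
Suppose that $Y$ has variance $\varsigma^2<\infty$, that $\E Q^2\leq\Lambda\varsigma^2$ with $\Lambda\geq1$, and that $\P(V^2\geq c_0\varsigma^2)\geq c_0$. Then $\E\,\omega(Q,Y)\leq C(c_0)\Lambda\,\E\,\omega(V,Y)$.
\end{lemma}

\begin{proof}
We may assume $\varsigma>0$. Let $e=\E Y$. If $|e|>\varsigma$, then
\[
\E\,\omega(Q,Y)\leq\P(|Y|<|e|/2)+4\E Q^2/e^2\leq16\Lambda\,\omega(\varsigma,e).
\]
The final bound is trivial if $|e|\leq\varsigma$. On the other hand, with probability at least $c_0/2$ we have both $V^2\geq c_0\varsigma^2$ and $Y^2\leq2(e^2+\varsigma^2)/c_0$. On that event $\omega(V,Y)\geq c_0^2\,\omega(\varsigma,e)/3$.
\end{proof}

\begin{proposition}\label{p:rel}
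If $p$ has degree at most $d$ on $\{-1,1\}^M$, then $\sum_i\E\,\omega(\Delta_ip,p)\leq C\sqrt M$.
\end{proposition}

\begin{proof}
Let $\mathcal R_d(M)$ be the supremum of the left side. It is nondecreasing in $M$, and $\mathcal R_0=0$. We use induction on $d$, and write $\omega_i=\omega(\Delta_ip,p)$.

Fix $i\neq l$, and put $a=p$, $b=\Delta_ip$, $g=\Delta_lp$ and $e=\Delta_l\Delta_ip$. Let $v=(a,b)$ and $v'=(a+g,b+e)$. We claim that
\begin{equation}\label{e:two}
\omega_i\leq4|\hat v-\hat v'|+17\,\omega(e,b)\qquad\text{whenever }|g|\geq|b|.
\end{equation}
This is clear if $b=0$ or $|e|\geq|b|\sqrt{\omega_i}/4$. Otherwise $|ae|\leq b^2/4$, so $|\det(v,v')|\geq\frac34|bg|$, while $|v'|\leq|v|+2|g|$. Hence
\[
|\hat v-\hat v'|\geq\frac{3|bg|}{4|v|(|v|+2|g|)}\geq\frac{b^2}{4|v|^2},
\]
which proves the claim.

The polynomial $x_i\Delta_ip$ has degree at most $d-1$. Thus \eqref{e:two}, \eqref{e:vector} and the induction hypothesis give $\sum_{i\neq l}\E\min(\omega_i,\omega_l)\leq CM^{3/2}$.

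Let $M>1$ be a power of an integer $t$. By averaging, some partition of $[M]$ into groups $G$ of size $t$ satisfies $\sum_G\sum_{i\neq l\in G}\E\min(\omega_i,\omega_l)\leq Ct\sqrt M$. With $Q_G^2=\sum_{i\in G}(\Delta_ip)^2$, we have
\[
\sum_{i\in G}\omega_i\leq\omega(Q_G,p)+\sum_{i\neq l\in G}\min(\omega_i,\omega_l).
\]
Given the coordinates outside $G$, we have $\E Q_G^2\leq4d\Var p$. By Lemmas \ref{l:hyp} and \ref{l:comp}, $\E\,\omega(Q_G,p)\leq C_0\E\,\omega(p^G-p,p)$, where $C_0$ depends only on $d$. Lemma \ref{l:transfer}, applied to the groups, now gives
\[
\mathcal R_d(M)\leq C_0\mathcal R_d(M/t)+Ct\sqrt M.
\]
Fix $t\geq\max(2,4C_0^2)$ and iterate.
\end{proof}

The next lemma replaces a polynomial partition of unity by smooth majorants. It uses the rotation of the cube inside a matrix algebra, an idea found in \cite{BLP}. We write $\widehat W(S)$ for Fourier--Walsh coefficients.

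\begin{lemma}\label{l:major}
Let $v=(q_1,\ldots,q_t)$ have degree at most $d$ on $\{-1,1\}^M$. There are functions $W_i$ with
\[
\hat v_i^2\leq W_i\leq1,\qquad\sum_i\E W_i\leq(d+1)^3,\qquad\sum_S|S|\,\widehat W_i(S)^2\leq\E W_i.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H=(\mathbb C^2)^{\otimes M}$, with standard basis $(e_x)$ and normalized trace $\operatorname{tr}$. For $u\in\mathbb S^2$, let $\sigma_S(u)$ act as the Pauli matrix in direction $u$ on the factors in $S$, and as the identity on the others. Define $v(u)\colon\mathcal H\to\mathcal H\otimes\mathbb C^t$ by replacing each monomial $\prod_{l\in S}x_l$ in $v$ by $\sigma_S(u)$. At the north pole, $v(u)e_x=e_x\otimes v(x)$.

Let $\Pi$ be the orthogonal projection onto the span of the ranges of all the $v(u)$. Since $v(u)$ is a polynomial of degree at most $d$ in $u$, the rank of $\Pi$ is at most $(d+1)^32^M$. Let $\Pi_i$ be the $i$th diagonal block of $\Pi$, and put $W_i(x)=\langle e_x,\Pi_ie_x\rangle$. The range of $\Pi$ contains $e_x\otimes\hat v(x)$, and the first two assertions follow.

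Conjugation by $g^{\otimes M}$, for $g\in SU(2)$, rotates $u$. Hence $\Pi_i$ commutes with $g^{\otimes M}$, and $\widehat W_i(S)=\operatorname{tr}(\Pi_i\bar\sigma_S)$, where $\bar\sigma_S$ is the average of $\sigma_S(u)$ over the sphere. The matrices $\bar\sigma_S$ are orthogonal. Moreover $\operatorname{tr}\bar\sigma_S^2$ is the average of $\langle u,u'\rangle^{|S|}$, which is at most $1/(|S|+1)$. Bessel's inequality gives $\sum_S|S|\widehat W_i(S)^2\leq\operatorname{tr}\Pi_i^2\leq\operatorname{tr}\Pi_i=\E W_i$.
\end{proof}

\begin{proposition}\label{p:weight}
If $v=(q_1,\ldots,q_t)$ and $p_1,\ldots,p_t$ have degree at most $d$ on $\{-1,1\}^M$, then
\[
\sum_{i=1}^t\sum_{l=1}^M\E\big[\hat v_i^2\,\omega(\Delta_lp_i,p_i)\big]\leq C\,t^{1/3}\sqrt M.
\]
\end{proposition}

\begin{proof}
Fix $i$, and put $W=W_i$, $\theta=\E W$ and $\omega_l=\omega(\Delta_lp_i,p_i)$. By Lemma \ref{l:major} and H\"older's inequality, it suffices to prove that $\sum_l\E[W\omega_l]\leq C\theta^{2/3}\sqrt M$. Adding dummy coordinates, we may assume that $M$ is a power of two. If $\theta^{2/3}M<1$, the trivial bound $\theta M$ suffices. Otherwise choose $\rho$ with $2^\rho\leq\theta^{2/3}M<2^{\rho+1}$.

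For a dyadic interval $B\subset[M]$, with parent $B^+$, put $F_B=\E_B\sum_{l\in B}\omega_l$. Proposition \ref{p:rel} gives $F_B\leq C\sqrt{|B|}$ pointwise, and $\sum_{|B|=2^r}\E F_B\leq C\sqrt M$. Hence $\sum_{|B|=2^r}\E F_B^2\leq C\sqrt{2^rM}$. Telescoping,
\[
\sum_l\E[W\omega_l]=\sum_l\E[(W-\E_{\{l\}}W)\omega_l]+\sum_{r<\rho}\sum_{|B|=2^r}\E[(\E_BW-\E_{B^+}W)F_B]+\sum_{|B|=2^\rho}\E[(\E_BW)F_B].
\]
For every partition of $[M]$ into sets $B$, Lemma \ref{l:major} gives $\sum_B\|W-\E_BW\|_2^2\leq\theta$. Apply the Cauchy--Schwarz inequality to the first two sums, and the pointwise bound on $F_B$ to the last. The total is at most
\[
C\sqrt\theta\,(2^\rho M)^{1/4}+C\theta M2^{-\rho/2}\leq C\theta^{2/3}\sqrt M.\qedhere
\]
\end{proof}

\subsection{Auxiliary results related to the proof of Theorem \ref{t:lower}}

\begin{lemma}\label{l:create}
Let $x$ be the vector of counts of a Poisson number, with mean $n'$, of i.i.d.\ points in a finite set. Let $x'$ be the vector of counts of $n''$ such points, where $|n''-n'|\leq\sqrt n$ and $n/2\leq n'\leq n$. For every polynomial $p$ of degree at most $m$ and every $\theta\geq0$,
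\[
\P(|p(x)|\leq\theta)\leq\P(|p(x')|\leq n^m\theta)+Cn^{-1/5}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Split the Poisson sample into $M=\lfloor n^{2/5}\rfloor$ i.i.d.\ parts, and call the union of the last $M-1$ parts the core. Apply Proposition \ref{p:GL} and Lemma \ref{l:transfer} to $p^2-\theta^2$. By symmetry, resampling the first part changes the indicator of $\{|p|\leq\theta\}$ with probability at most $Cn^{-1/5}$.

Realize the first part as a uniformly random subset of a Poisson pool of mean $2n'/M$. Let $\varrho$ be the probability of $\{|p|\leq\theta\}$ given the core and the pool. Comparing two independent subsets of the pool with one fresh copy of the first part, we get $\E\varrho(1-\varrho)\leq Cn^{-1/5}$. With the constant $c$ of Lemma \ref{l:hyp}, it follows that $\E\varrho\leq\P(\varrho>1-c)+Cn^{-1/5}$.

If $\varrho>1-c$, then $p$ has $L^2$ norm at most $\sqrt2\,\theta$ on the cube of subsets of the pool. If the pool also has fewer than $n$ points, then $p$ has at most $n^m$ nonzero Fourier coefficients there, so $|p|\leq n^m\theta$ on that whole cube.

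By Chebyshev's inequality, outside an event of probability $Cn^{-1/5}$, the pool has fewer than $n$ points and $n''$ minus the size of the core lies between $0$ and the size of the pool. This event depends only on the two sizes. Completing the core with the first points of the pool then produces a sample with the law of $x'$.
\end{proof}

\begin{lemma}\label{l:tensor}
For $i\leq r$, let $\mathcal C_i$ be a linear space of real functions on a finite set $Y_i$, no nonzero member of which vanishes on half of $Y_i$. Let $\gamma$ map $\prod_iY_i$ into a finite-dimensional space $V$. Suppose that, for each $i$, its restriction belongs to $\mathcal C_i\otimes V$ on all but a fraction $\eta$ of the lines in direction $i$. Then $\gamma$ agrees with a member of $\mathcal C_1\otimes\cdots\otimes\mathcal C_r\otimes V$ outside a fraction $C_r\eta$ of the points.
\end{lemma}

\begin{proof}
A box is a set obtained by fixing some coordinates, and a slice of a box is obtained by fixing one more. A codeword on a box is a member of the tensor product of $V$ and of the spaces $\mathcal C_i$ of its free coordinates. Call a line good if $\gamma$ is a codeword on it. Call a box of higher dimension good if, in each direction, at least $5/6$ of its slices are good. By Markov's inequality and induction, a random box with given free coordinates is bad with probability at most $C_r\eta$.

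We show by induction that every good box $H$ carries a codeword $\gamma_H$ which restricts to $\gamma_{H'}$ on each good slice $H'$. On lines we take $\gamma_H=\gamma$.

First, the codewords of two good slices $H_1,H_2$ in different directions agree on $H_1\cap H_2$. This is clear in dimension two. In higher dimension, take a third direction. For at least half of the slices $H_3$ in that direction, the boxes $H_3$, $H_1\cap H_3$ and $H_2\cap H_3$ are all good. Then $\gamma_{H_1}=\gamma_{H_3}=\gamma_{H_2}$ on $H_1\cap H_2\cap H_3$, and the assumption on the spaces gives equality on $H_1\cap H_2$.

Next, among the good slices in the first direction, choose a set of positions at which evaluation is a bijection on the corresponding space. Let $\gamma_H$ be the codeword which interpolates their codewords. By the agreement just proved, it restricts correctly to every good slice in the other directions. Using the good slices in the second direction, it also restricts correctly to every good slice in the first.

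Finally, if $C_r\eta<1$, the whole product is good. Its codeword equals $\gamma$ at each point $y$ for which the boxes obtained by fixing $y_1,\ldots,y_i$ are good for all $i<r$. The lemma follows after enlarging $C_r$.
\end{proof}

\begin{lemma}\label{l:code}
Fix $s\geq1$ and $k\geq2s+1$. Let $b\geq2$, and let $F_q\in\Z^{b^s}$, for $q\in[b]^s$, have entries bounded by $2^b$. There exist finite probability spaces $(\mathcal Y_i,\pi_i)$, $i\leq k$, with all masses at least $cb^{-4}$, a map $\Phi\colon\prod_i\mathcal Y_i\to\Z^{b^s}$, and distinct points $\y(q)$ of equal mass at least $cb^{-s}$ with $\Phi_{\y(q)}=F_q$, such that the following holds.

Let $\gamma$ map $\prod_i\mathcal Y_i$ into a finite-dimensional real space. Call an axis-parallel line \emph{sound} if $\sum_B\gamma=0$ for every set $B$ of at most three of its points with $\sum_B\Phi=0$. If the lines which are not sound have measure at most $\eta$ in each direction, then some linear map $\Lambda$ satisfies $\gamma(\y(q))=\Lambda F_q$ for all but a fraction $C\eta$ of the indices $q$. The constants depend only on $s$ and $k$.
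\end{lemma}

\begin{proof}
\emph{Principal labels.} Let $e(u)$ be the vector polynomial, of degree less than $b$ in each of $u_1,\ldots,u_s$, whose values on $[b]^s$ are the standard basis vectors. Let $F_q(u)$ be the scalar polynomial of the same degrees with $\sum_{u\in[b]^s}F_q(u)e(u)=F_q$.

The principal labels are $q_i\in[b]$ and $u_i\in[4b]\cup\{\Sigma\}$ for $i\leq s$, and $\iota\in\{1,2\}$. Each further coordinate has a single principal label. Put
\[
\Phi(q,u,1)=e(u),\qquad\Phi(q,u,2)=F_q(u)e(u),
\]
where $u_i=\Sigma$ means that the whole expression is summed over $u_i\in[b]$. Set $\y(q)=(q,\Sigma,\ldots,\Sigma,2)$. At integer points, the Lagrange polynomials for consecutive integer nodes are products of binomial coefficients, up to sign. So all these vectors are integral, with entries of $O(b)$ bits.

\emph{Auxiliary labels.} Call a line principal if its fixed coordinates are principal. It carries at most $4b+1$ principal vectors. By Cramer's rule, their linear relations are spanned by $O(b)$ integer relations with coefficients of $O(b^2)$ bits. Each of these can be evaluated by $O(b^3)$ additions and sign changes.

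Add $O(b^4)$ auxiliary labels to each coordinate, and place the intermediate results at the auxiliary positions of the line. A sign change is certified by a zero sum of two entries, and a copy is made by two sign changes. The negative of a sum is certified by a zero sum of three entries, and the final value $0$ by a zero sum of one entry. Hence, on a sound principal line, $\gamma$ satisfies every linear relation among the principal values of $\Phi$. A point with an auxiliary coordinate lies on at most one principal line, so there is no conflict. Set $\Phi=0$ at all unused points.

In each coordinate, divide the mass equally among the classes present (numerical principal labels, the label $\Sigma$, auxiliary labels), and uniformly within each class.

\emph{Decoding.} Apply Lemma \ref{l:tensor} to $\gamma(q,u,1)$ on $[b]^s\times[4b]^s$. We use the constants in the coordinates $q_i$, and the polynomials of degree less than $b$ in the coordinates $u_i$. The resulting codeword has the form $\Lambda e(u)$ with $\Lambda$ linear. Put $\gamma'=\gamma-\Lambda\Phi$. This map satisfies the same relations on sound principal lines, and it vanishes at all but a fraction $C\eta$ of these points $(q,u,1)$.

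The relation $\Phi(q,u,2)=F_q(u)\Phi(q,u,1)$ gives the same conclusion for the points $(q,u,2)$ with $u\in[4b]^s$. On a sound principal line in direction $u_i$ with $\iota=2$, the map $\gamma'$ is a polynomial of degree less than $2b$ on $[4b]$, and its value at $\Sigma$ is the sum of its first $b$ values. If it vanishes on half of $[4b]$, it therefore vanishes at $\Sigma$. Replace $u_1,\ldots,u_s$ by $\Sigma$ one at a time, using Markov's inequality at each step. We obtain $\gamma'(\y(q))=0$ for all but a fraction $C\eta$ of the indices.
\end{proof}

\begin{lemma}\label{l:neg}
In the setting of Section \ref{s:lower}, let $q$ be regular with $F_q=H_f$, where the average $\bar f$ of $f$ satisfies $|\bar f|\leq1/2$. Let $10/\sqrt n\leq\kappa\leq1/4$. Suppose that either $\beta_f\leq-2\kappa^2$, or $|\nu_f|\geq2\kappa$ and $\beta_f\leq\kappa^2/2$. Then $\P(T<0\mid\Omega(q,a_0))\geq c\kappa$ for some $a_0\in\{0,1\}$.
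\end{lemma}

\begin{proof}
Let $N_\pm=x(\{f=\pm1\})$, so that $S:=S(f)=2N_+-(1+\bar f)|x|$. Given $N_\pm$, the mean of $S(\phi_q)$ is $2\alpha S$ for some constant $\alpha$. Write $S=\sigma a_0-uj$. By \eqref{e:linear}, the conditional mean of $T$ is
\[
\bar T=(u^2-2\alpha u+\beta_f)j^2+j\big(g_q+2\sigma a_0(\alpha-\nu_f)\big).
\]
Choose $a_0$ so that the last bracket has absolute value at least $\sigma|\alpha-\nu_f|$. Consider the event that $j$ has the opposite sign to that bracket, that $\sigma\leq|j|\leq2\sigma$, and that $u$ has the sign of $\alpha$ with $\kappa/2\leq|u|\leq\kappa$. Zero may be given either sign. On this event
\[
\bar T/j^2\leq u^2-2|\alpha u|+\beta_f-|\alpha-\nu_f|/2.
\]
The right side is negative. This is clear if $\beta_f\leq-2\kappa^2$. Under the other hypothesis, it is at most $-\frac34\kappa^2+\frac12\kappa^2$ when $|\alpha|\geq\kappa$, and at most $\frac32\kappa^2-\frac12\kappa$ when $|\alpha|<\kappa$.

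The event contains at least $c\kappa n$ pairs $(N_+,N_-)$, all within $C\sqrt n$ of the mean. By Stirling's formula each has probability at least $c/n$. Given such a pair, $(T-\bar T)/j$ is a sum of $N_+$ and $N_-$ independent centred terms, with $N_\pm\geq n/5$. Each term is a function of a uniform point in a set of at most $R\leq n$ cells, so its fourth moment is at most $R$ times its squared variance. The fourth moment of $T-\bar T$ is therefore at most $8$ times its squared variance. As it is centred, $T-\bar T\leq0$ with conditional probability at least $c$.
\end{proof}

\subsection{Auxiliary results related to the proof of Theorem \ref{t:upper}}

\begin{lemma}\label{l:slice}
In the setting of Section \ref{s:upper}, let $J\subset[M]$ be nonempty. For every $t\in\R$ and all values of the blocks outside $J$,
\[
\E_J\,\omega(Q_J,U-t)\leq C\Lambda\,\E_J\,\omega(U^J-U,U-t).
\]
\end{lemma}

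\begin{proof}
Put $p=k|J|\geq m$ and $L=3p$. Condition on $L$ i.i.d.\ points, labelled by $[L]$, and assign them to the positions in the blocks of $J$ by a uniform permutation. The first $k$ positions of these blocks receive a uniform $p$-set $S$, and the next $k$ positions receive a disjoint $p$-set $S''$. Then
\[
U=u(S)=\sum_{I\subset S,\,|I|\leq m}\phi(I)
\]
for a fixed function $\phi$, and we may realize $U^J$ as $u(S'')$. Let $\varsigma^2=\Var u(S)$. By Lemma \ref{l:comp}, it suffices to prove that
\begin{equation}\label{e:twofacts}
\E q_i^2\leq C\Lambda\varsigma^2/|J|\quad(i\in J),\qquad\P\big(|u(S'')-u(S)|\geq\varsigma/2\big)\geq c.
\end{equation}

\emph{Harmonic form.} We have $U=\langle\phi,w^0\rangle$ with $w^0(I)=\mathbf 1_{\{I\subset S\}}$. Likewise $T_i=\langle\phi,w\rangle$, where
\[
w(I)=\mathbf 1_{\{I\subset A\cup Z\}}\binom{-j}{|I\cap Z|}\Big/\binom K{|I\cap Z|}.
\]
Here $A$ is the set of the $p+j$ labels used as observations, and $Z$ is the set of labels of the pilot. Both weights satisfy
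\[
\sum_{a\notin I}w(I\cup\{a\})=(p-|I|)\,w(I)\qquad(|I|<m).
\]
Indeed, for $I\subset A\cup Z$ and $b=|I\cap Z|$, the labels in $A$ contribute $(p+j-|I|+b)w(I)$, and those in $Z$ contribute $(-j-b)w(I)$.

Let $\mathcal H_s$ be the space of functions $f$ on $s$-subsets of $[L]$ such that $\sum_{a\notin I}f(I\cup\{a\})=0$ whenever $|I|=s-1$. For $s\leq L/2$ these are the Specht modules of shape $(L-s,s)$. They are absolutely irreducible, pairwise inequivalent, and of dimension $\binom Ls-\binom L{s-1}$; see \cite{FM}. For $s\leq L/3$ this dimension is at least $\frac12\binom Ls$.

The displayed identity allows the component of $\phi$ orthogonal to $\mathcal H_s$ to be moved to level $s-1$, without changing its pairing with any such weight. We may therefore assume that $\phi=\sum_{s\leq m}f_s$ with $f_s\in\mathcal H_s$.

\emph{Second moments.} Write $(a)_s$ for the falling factorial. Schur orthogonality gives
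\[
\varsigma^2=\sum_{s\geq1}\frac{(p)_s(2p)_s}{(L)_{2s}}\|f_s\|^2\geq c\sum_{s\geq1}\|f_s\|^2,\qquad\E q_i^2\leq\sum_{s\geq1}\frac{\|f_s\|^2\,\|w_s-w^0_s\|^2}{\dim\mathcal H_s},
\]
where $w_s$ is the restriction of $w$ to $s$-sets. The coefficient in the first formula is found by testing on $\prod_{a\leq s}(x_{2a-1}-x_{2a})$. The function $w_s-w_s^0$ is bounded by $C\sqrt\Lambda$. It vanishes unless the set meets block $i$, so its support has at most $3k\binom{L-1}{s-1}$ elements. This proves the first part of \eqref{e:twofacts}.

\emph{Fourth moments.} Regard $f_s$ as a homogeneous multilinear polynomial. It is invariant under adding a constant to all its variables, so $f_s(\mathbf 1_S)=(-1)^sf_s(\mathbf 1_{S^c})$. For $p\leq r\leq2p$, its average over the $r$-subsets of $S^c$ is $f_s(\mathbf 1_{S^c})(r)_s/(2p)_s$. By Jensen's inequality, $\E f_s(\mathbf 1_S)^4$ is at most $C$ times the mean of $f_s^4$ over all $r$-sets.

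These values of $r$ carry at least a third of the uniform measure on $\{0,1\}^L$. Translating to $\{-\frac12,\frac12\}^L$ and using Lemma \ref{l:hyp}, we get $\E f_s(\mathbf 1_S)^4\leq C\|f_s\|^4$. Hence $\|u(S)-\E u(S)\|_4\leq C\varsigma$.

For an independent copy $S'$ of $S$, the Paley--Zygmund inequality now gives $\P(|u(S)-u(S')|\geq\varsigma)\geq c$. Choose a uniform $p$-set disjoint from $S\cup S'$. It forms a uniform disjoint pair with each of $S$ and $S'$, so the triangle inequality gives the second part of \eqref{e:twofacts}.
\end{proof}

\end{document}
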